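# Actuator Saturation Makes Event-Triggered Auxiliary-Layer Consensus Resilient to Bounded Data Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling a consensus network to an auxiliary layer through a large gain $\beta$ is a common defense against false data injection (FDI). In the usual linear model with continuous communication, however, no gain makes the error uniformly small over all attacks of a given amplitude. We prove that a speed limit on the single-integrator agents supplies this guarantee, with no change to the control law, when the attack enters before the saturation. For large $\beta$ and every initial state, the ultimate consensus error is $O(\beta^{-a_n}+\sqrt h)$, where $a_n=2^n/(2^{n+1}-1)$. Here $h\le1$ is a prescribed minimum inter-event time (MIET), and $n$ is the size of the largest group of agents tied together by the inter-layer coupling. Both terms are sharp for the class of communication schemes considered, once the attack amplitude exceeds a constant. Periodic sampling attains $\sqrt h$. On every connected graph with $N$ followers, an explicit design with continuous communication attains $\beta^{-a_N}$, under an attack that passes energy through $N$ time scales.

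*Index Terms:* Auxiliary layer, resilient consensus, actuator saturation, event-triggered communication, FDI attacks.

## I. Introduction

### A. Motivation and Literature Review

An auxiliary layer protects a consensus network without detecting attacks or removing links. Virtual agents are coupled to the physical ones by an energy-conserving interaction of strength $\beta$, which is increased to reduce the effect of an attack. The construction originates in [2], [3]. Gusrialdi, Qu and Simaan [4] established resilience against bounded attacks generated by finite-gain systems. Later work treats directed graphs [5], privacy [6] and microgrids [7].

Purohit and Jain [1] made the inter-layer communication event-triggered in both directions. They asked for arbitrarily small physical and virtual errors under attacks of bounded amplitude. Their simulations show the mean error decreasing with $\beta$, but their ultimate bound does not tend to zero. They also identify two obstacles to a large gain: the actuators saturate, and the inter-event times may fall below one processor cycle.

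This paper shows that the first obstacle solves their problem and removes the second. Without saturation, the attacker can excite the resonance created by the coupling. An oscillation of fixed amplitude at a frequency of order $\beta$ requires a speed of order $\beta$, which a saturated agent cannot deliver. The difficulty is that saturation lowers the frequency of large oscillations and lets the network's modes exchange energy.

Saturation has been used for security by Kafash et al. [8], who tighten actuator limits to shrink the attacker's reachable set. Here the limit stays fixed, and the error tends to zero even when the attack exceeds the limit. Disturbances inside a saturation are treated in [9], [10] by feedback designed for that purpose. Recent resilient schemes likewise introduce new control laws [11], [12]. In the architecture of [1], the amplified signal has relative degree two, which is the borderline case in the stability theory of relay systems [13]. To our knowledge, neither uniform resilience of the saturated architecture nor its error exponent was previously known.

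### B. A Description of Our Approach

After rescaling, the two layers become a damped mechanical system with potential $\|y\|_1$. The attacker influences coordinate $i$ only while $y_i$ lies in a band of width $O(\beta^{-2})$, and gains a small amount of energy at each crossing.

With several agents, the attacker can pump a small, fast oscillation and transfer its energy to a larger, slower one. We bound this transfer by induction on the number of coordinates that are not saturated. We then construct an attack that achieves the bound. The remaining tools are standard: an energy function with a cross term, and a fluid-limit argument in the style of [14].

### C. Main Features and Contributions

(a) For every design satisfying the matrix conditions of [1], we prove a global error bound that is uniform over bounded attacks (Theorem 1). It solves the problem of [1] for speed-limited agents. It also covers the dynamic triggering rule of [1] and allows a MIET independent of $\beta$ (Corollary 1).

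(b) For every design and sufficiently large attack amplitude, we prove worst-case lower bounds of order $\beta^{-2/3}$ under continuous communication and $\sqrt h$ under periodic sampling (Theorem 2).

(c) For explicit designs on every connected graph, with continuous communication and sufficiently large attack amplitude, we show that the exponents $2/3,\,4/7,\,8/15,\dots$ are exact (Theorem 3).

### D. Preliminaries

*Notations:* The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and $|I|$ is the length of an interval. The function $\operatorname{sat}_b$ clips its argument to $[-b,b]$. Both $\operatorname{sat}_b$ and $\operatorname{sgn}$ act entrywise, with $\operatorname{sgn}0=0$. Index sets used as subscripts select subvectors and submatrices. Differential relations hold almost everywhere (a.e.). We often use that two absolutely continuous functions have equal derivatives a.e. on the set where they agree. Define

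$$a_k=\frac{2^k}{2^{k+1}-1},\qquad\text{so that}\qquad a_0=1,\quad \frac1{a_k}=2-2^{-k},\quad a_k\left(\tfrac12+a_{k-1}\right)=a_{k-1}. \tag{1}$$

*Graph Theory:* The $N$ followers form a connected undirected graph with Laplacian $\mathcal L$. Let $b_i=1$ if follower $i$ hears the leader and $b_i=0$ otherwise, with at least one $b_i=1$. Put $B=[b_1,\dots,b_N]^\top$ and $A=-(\mathcal L+\operatorname{diag}\{b_i\})$. Theorems 1 and 2 do not use this structure and hold for any real matrix $A$.

## II. System and Attack Models and Problem Description

### A. Physical Layer and Attack Model

We measure the followers' states from the leader's constant state $x_0$, so $x\in\mathbb R^N$ is the consensus error. False data on the physical links change the nominal velocity command $Ax$ into $Ax+d$. Each agent has a speed limit $U>0$. The corrupted data are processed by the controller, so $d$ enters before the saturation.

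**Assumption 1.** The attack is measurable and satisfies $\|d(t)\|\le\bar D(1+\|x(t)\|)$ for some $\bar D\ge1$.

This includes every attack with $\|d\|\le\bar D$, as in [1, Assumption 1]. No bound is placed on $\dot d$. The attacker may know the states and parameters of both layers.

### B. Auxiliary Layer and Resultant System

Let $z\in\mathbb R^N$ be the virtual state, and let $\bar x,\bar z$ be the values most recently sent between the layers. With the speed limit, the error system of [1] becomes

$$\dot x=\operatorname{sat}_U(Ax+\beta K\bar z+d),\qquad \dot z=Hz-\beta G\bar x. \tag{2}$$

Solutions are locally absolutely continuous on $[0,\infty)$. *Continuous communication* means $\bar x=x$ and $\bar z=z$.

*Selection of Matrices:* We call $(H,K,G)$ a *design* if $K$ is invertible and there are a positive diagonal $P_x$ and a symmetric $P_z\succ0$ with

$$H^\top P_z+P_zH\prec0,\qquad K^\top P_x=P_zG. \tag{3}$$

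The selection procedure of [1] gives such matrices, for example $H=K=G=A$.

The matrix $KG=KP_z^{-1}K^\top P_x$ has positive eigenvalues and a symmetric zero pattern. Join $i$ and $j$ when $(KG)_{ij}\ne0$, and let $n$ be the size of the largest connected component of this graph.

The following elementary computation shows what happens without a speed limit.

**Lemma 1.** *Let $U=\infty$ and let communication be continuous. For every design there is $c>0$ such that, for every $\beta>0$, some sinusoidal attack with $\|d\|\le\bar D$ produces a periodic solution with $\max_t\|x(t)\|\ge c\bar D$.*

*Proof.* Take a real unit vector $\xi$ with $KG\xi=\lambda\xi$, and put $\omega=\beta\sqrt\lambda$ and $R_\omega=(\mathrm i\omega I_N-H)^{-1}$. The signals $x=\xi e^{\mathrm i\omega t}$ and $z=-\beta R_\omega Gx$ solve (2) with

$$d=(\mathrm i\omega I_N-A+\beta^2KR_\omega G)x=-\Big(A+\frac{\mathrm i\omega}{\lambda}KHR_\omega G\Big)x,$$

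where we used $\mathrm i\omega R_\omega=I_N+HR_\omega$. Since $H$ is Hurwitz, $\omega\|R_\omega\|$ is bounded uniformly in $\omega$. Take real parts and rescale. ∎

### C. Problem Description

**Problem.** Given a design, $U$, $\bar D$ and tolerances $\vartheta,\varphi>0$, find a gain $\beta$ and separate event conditions for the two layers, each with a positive MIET, such that

$$\limsup_{t\to\infty}\|x(t)\|\le\vartheta,\qquad \limsup_{t\to\infty}\|z(t)\|\le\varphi$$

for every initial state and every attack satisfying Assumption 1. Determine also how fast the worst-case error decreases with $\beta$.

Throughout, we write $\delta=\bar D/\beta^2$.

## III. Design of Inter-layer Event Mechanisms and Stability Analysis

### A. State-Based and Dynamic Event-Triggering

Let $e_x=x-\bar x$ and $e_z=z-\bar z$. The analysis uses only the following property of the communication scheme.

**Assumption 2.** There are $\kappa\ge1$ and $h\in[0,1]$ such that, along each solution and for all sufficiently large $t$,

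$$\|e_x(t)\|\le\kappa h,\qquad \min_{s\in[t-h,t]}\|z(s)-\bar z(t)\|\le\kappa/\beta.$$

For $h\in(0,1]$, let both layers transmit at time zero and then at

$$t^x_{k+1}=\inf\{t\ge t^x_k+h:\|e_x(t)\|\ge h\},\qquad t^z_{k+1}=\inf\{t\ge t^z_k+h:\|e_z(t)\|\ge1/\beta\}. \tag{4}$$

Each layer monitors only its own state, and its MIET is at least $h$. During a waiting period, $\|e_x\|\le U\sqrt N\,h$ in the physical layer, and $\bar z$ is at most $h$ old in the auxiliary layer. Afterwards the thresholds bound the errors. Thus Assumption 2 holds with $\kappa=\max\{1,U\sqrt N\}$. It also holds for sampling with period $h$, and for continuous communication with $h=0$.

The dynamic rule of [1], based on [15], is covered as well. Its physical layer uses $\dot\eta=-\eta+\sigma_1\|e_x\|^2$, with $\eta(0)\ge0$, and enforces

$$(g_x+\sigma_1)\|e_x\|^2\le\eta+\Omega,\qquad g_x=\beta\|P_zG\|_F^2/c_2,$$

where $\sigma_1,\Omega,c_2>0$. Hence $\dot\eta\le(\sigma_1\Omega-g_x\eta)/(g_x+\sigma_1)$. It follows that $\limsup\eta\le\sigma_1\Omega/g_x$ and $\limsup\|e_x\|^2\le\Omega/g_x$.

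The tuning in [1] keeps $\beta c_2$ bounded, so $\limsup\|e_x\|=O(\sqrt\Omega/\beta)$. In the same way, the auxiliary layer's offset $\mu>0$ gives $\limsup\|e_z\|=O(\sqrt\mu/\beta)$. For $\Omega,\mu$ independent of $\beta\ge1$, Assumption 2 therefore holds with $h=1/\beta$ and $\kappa$ independent of $\beta$. Events cannot accumulate, because the thresholds are bounded away from zero and $\dot x,\dot z$ are locally bounded.

From now on, $c$ and $C$ denote positive constants that depend only on $A$, the design, $U$ and $\kappa$. They never depend on $\beta$, $h$, $\bar D$ or the solution.

### B. The Energy Available to the Attacker

Put $T=UP_xK$, $\Gamma=-THT^{-1}$ and $M=TP_z^{-1}T^\top=U^2P_xKG$. Introduce

$$y=Tz/\beta,\qquad p=-\Gamma y-TGx,\qquad v=\dot x/U,\qquad r=TGe_x. \tag{5}$$

Then (2) gives

$$\dot y=p+r,\qquad \dot p=-\Gamma(p+r)-Mv,\qquad \|v\|_\infty\le1. \tag{6}$$

The matrix $M$ is symmetric positive definite. After a permutation it is block diagonal, with blocks of size at most $n$. By (3), $-\Gamma$ is Hurwitz, and $M^{-1}\Gamma=-T^{-\top}P_zHT^{-1}$ has a positive definite symmetric part.

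Since $\beta Kz=\beta^2(UP_x)^{-1}y$, Assumptions 1 and 2 give, for each large $t$, a time $s\in[t-h,t]$ such that

$$|y_i(s)|>C\delta(1+\|x(t)\|)\quad\Longrightarrow\quad v_i(t)=\operatorname{sgn}y_i(s). \tag{7}$$

We first need a coarse bound, which is proved in the Appendix.

**Lemma 2.** *There are constants $\delta_0\in(0,1]$ and $R$ such that, under Assumptions 1 and 2 with $\delta\le\delta_0$, every solution eventually satisfies $\|y\|+\|p\|\le R$.*

Define the energy and the attacker's power by

$$E=\tfrac12p^\top M^{-1}p+\|y\|_1,\qquad w=(\operatorname{sgn}y-v)^\top p. \tag{8}$$

The next lemma is the main estimate. It is stated for a single block, with damping treated as an external force $f$.

**Lemma 3.** *Let $M\in\mathbb R^{n\times n}$ be symmetric positive definite, $F\ge1$ and $\varepsilon\in(0,1]$. Let $y,p$ be absolutely continuous on a compact interval $I$, with*

$$\dot y=p+r,\quad \dot p=f-Mv,\quad \|v\|_\infty\le1,\quad\|r\|_\infty\le\varepsilon,\quad\|p\|,\|f\|\le F.$$

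*Suppose that*

$$v_i=\operatorname{sgn}y_i\quad\text{whenever}\quad|y_i|>\varepsilon^{1/a_n}+\varepsilon|p_i|. \tag{9}$$

*Then, with $C$ depending only on $M$ and $F$,*

$$\int_Iw\,dt\le C\varepsilon(1+|I|)+C\sqrt\varepsilon\int_I\|f\|\,dt. \tag{10}$$

*Proof.* Fix $L\ge2$, depending only on $M$ and $F$, with $\|\dot p\|\le L$. Write $\Phi(J)=\sqrt\varepsilon\int_J\|f\|$. The scales $\ell_k=\varepsilon^{1-2^{k-n-1}}$, $0\le k\le n$, satisfy

$$\varepsilon\le\ell_0\le\dots\le\ell_n=\sqrt\varepsilon,\qquad \ell_0^2=\varepsilon^{1/a_n},\qquad \ell_{k-1}^2=\varepsilon\ell_k. \tag{11}$$

*Step 1: Removing the velocity-dependent part of the band.* Let $\chi_i$ be the indicator of $\{|y_i|<2\varepsilon|p_i|\}$, and set

$$\psi_i=\operatorname{sat}_{2\varepsilon|p_i|}(y_i)\,\operatorname{sat}_1(p_i/\varepsilon).$$

The first factor has derivative $p_i+r_i$ where $\chi_i=1$, and derivative of magnitude at most $2L\varepsilon$ elsewhere. The derivative of the second factor has magnitude at most $L/\varepsilon$. It vanishes unless $|p_i|\le\varepsilon$, in which case the first factor has magnitude at most $2\varepsilon^2$. Therefore $\dot\psi_i\ge|p_i|\chi_i-C\varepsilon$. Since $|\psi_i|\le2F\varepsilon$,

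$$\int_I|p_i|\chi_i\le C\varepsilon(1+|I|).$$

It thus suffices to prove (10) for $\hat w=w-2\sum_i|p_i|\chi_i$. By (9), $v_i\ne\operatorname{sgn}y_i$ implies $|y_i|\le2\ell_0^2$ or $\chi_i=1$. Hence

$$\hat w\le w,\qquad \hat w\le2\sum_i|p_i|\,\mathbf 1\{|y_i|\le2\ell_0^2\}. \tag{12}$$

*Step 2: Very short intervals.* We claim that

$$|J|\le13\ell_0\quad\Longrightarrow\quad\int_J\hat w\le C\ell_0^2. \tag{13}$$

Consider one term of the sum in (12). If $|p_i|\le2\ell_0$ somewhere in $J$, then $|p_i|\le C\ell_0$ throughout $J$, which suffices. Otherwise $y_i$ is monotone on $J$ and $|p_i|\le2|\dot y_i|$, so the term integrates to at most $8\ell_0^2$.

If $\ell_1<8\ell_0$, then $\ell_0<8\varepsilon$ by (11). Cutting $I$ into at most $1+|I|/\ell_0$ pieces of length at most $\ell_0$ and applying (13) proves the lemma. Assume henceforth that $\ell_1\ge8\ell_0$.

*Step 3: A large coordinate crosses the band at most once.* Put $s_i=\max\{|p_i|,\sqrt{|y_i|}\}$. Call $i$ *locked* on an interval if $v_i=\operatorname{sgn}y_i$ is a.e. equal to one constant $\pm1$ there.

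Suppose $s_j(t)\ge\ell\ge8\ell_0$. We claim that $I\cap[t,t+\ell/(2L)]$ splits into an interval of length at most $13\ell_0$ and at most two intervals on which $j$ is locked.

If $\pi:=|p_j(t)|\ge\ell$, then on this interval $|p_j|\le3\pi/2$, and $y_j$ is monotone with $|\dot y_j|\ge\pi/4$. The set $\{|y_j|\le\ell_0^2+3\varepsilon\pi/2\}$ is thus an interval of length at most $8\ell_0^2/\pi+12\varepsilon\le13\ell_0$. By (9), $j$ is locked on either side of it.

If $\pi<\ell$, then $|y_j(t)|\ge\ell^2$, while $|p_j|\le3\ell/2$ and $|\dot y_j|\le2\ell$ on the interval. So $|y_j|\ge\ell^2/2>\ell_0^2+\varepsilon|p_j|$, and $j$ is locked throughout.

*Step 4: Induction on the number of free coordinates.* Let $S$ be a set of $m$ indices. Let $J\subset I$ be a compact interval on which every index outside $S$ is locked, and put $s_S=\max_{i\in S}s_i$. We prove two statements for all such $S$ and $J$:

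- $(\mathrm A_m)$, for $1\le m\le n$: if $s_S\ge\ell_m$ on $J$, then $\int_J\hat w\le C(\varepsilon|J|+\ell_{m-1}^2+\Phi(J))$.
- $(\mathrm B_m)$, for $0\le m<n$: if $|J|\le\ell_{m+1}$, then $\int_J\hat w\le C(\ell_m^2+\Phi(J))$.

Statement $(\mathrm B_0)$ holds because $w=0$ when all indices are locked.

To deduce $(\mathrm A_m)$ from $(\mathrm B_{m-1})$, cut $J$ into at most $1+2L|J|/\ell_m$ pieces of length at most $\ell_m/(2L)$. At the start of a piece $J'$, some $j\in S$ has $s_j\ge\ell_m$. Split $J'$ by Step 3. Apply (13) to the short part, and $(\mathrm B_{m-1})$ with $S\setminus\{j\}$ to the other parts. This gives $\int_{J'}\hat w\le C(\ell_{m-1}^2+\Phi(J'))$. Sum over the pieces and use $\ell_{m-1}^2/\ell_m=\varepsilon$.

To deduce $(\mathrm B_m)$ from $(\mathrm A_m)$, observe that $u=M_{SS}^{-1}M_{SS^c}v_{S^c}$ is constant on $J$, and that $\dot p_S=f_S-M_{SS}(v_S+u)$. The function

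$$E_S=\tfrac12p_S^\top M_{SS}^{-1}p_S+\|y_S\|_1+u^\top y_S,$$

which need not be positive, therefore satisfies

$$\dot E_S=w+p_S^\top M_{SS}^{-1}f_S+(\operatorname{sgn}y_S+u)^\top r_S. \tag{14}$$

Note that $\varepsilon|J|\le\ell_m^2$ by (11). If $s_S>\ell_m$ on all of $J$, apply $(\mathrm A_m)$. Otherwise let $t_1$ and $t_2$ be the first and last times in $J$ with $s_S\le\ell_m$. Statement $(\mathrm A_m)$ handles the parts before $t_1$ and after $t_2$. At both times $|E_S|\le C\ell_m^2$, and between them $\|p_S\|\le C(\ell_m+|J|)\le C\sqrt\varepsilon$. Integrating (14) gives

$$\int_{t_1}^{t_2}\hat w\le\int_{t_1}^{t_2}w\le C(\ell_m^2+\Phi(J)).$$

This proves $(\mathrm B_m)$. By induction, $(\mathrm A_n)$ holds.

*Step 5: The largest scale.* Take $S=\{1,\dots,n\}$, so that (14) holds on $I$ with $u=0$ and $E_S=E$. Choose $C_0$ with $E\le C_0s_S^2$, and let $O=\{t\in I:E>C_0\varepsilon\}$.

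On $I\setminus O$ we have $\|p\|\le C\sqrt\varepsilon$. The derivative of $\min\{E,C_0\varepsilon\}$ equals $\dot E$ a.e. on this set and vanishes on $O$. Thus (14) yields

$$\int_{I\setminus O}w\le C(\varepsilon+\varepsilon|I|+\Phi(I)).$$

Let $J$ be a component of $O$. On its closure, $s_S\ge\ell_n$. There are three cases.

- If $J$ contains an endpoint of $I$, then $(\mathrm A_n)$ bounds $\int_J\hat w$ by $C(\varepsilon+\varepsilon|J|+\Phi(J))$. There are at most two such components.
- If $|J|\ge\ell_n$, then $\ell_{n-1}^2\le\varepsilon|J|$, and $(\mathrm A_n)$ gives the bound $C(\varepsilon|J|+\Phi(J))$.
- Otherwise $E=C_0\varepsilon$ at both ends of $J$, and $\|p\|\le C\sqrt\varepsilon$ on $J$. Then (14) gives the bound $C(\varepsilon|J|+\Phi(J))$.

Summing over the components proves (10). ∎

### C. Resilient Consensus

**Theorem 1.** *For every design, speed limit $U\in(0,\infty)$ and $\kappa$, there are $\delta_0,C>0$ with the following property. Under Assumptions 1 and 2 with $\delta=\bar D/\beta^2\le\delta_0$, every solution of (2) satisfies*

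$$\limsup_{t\to\infty}\|x(t)\|\le C\sqrt{\delta^{a_n}+h},\qquad \limsup_{t\to\infty}\|z(t)\|\le C\beta\,(\delta^{a_n}+h). \tag{15}$$

*Proof.* We work after the transients in Assumption 2 and Lemma 2. Then $x$ and $\dot p$ are bounded by constants, and $\|r\|\le Ch$. For $s\in[t-h,t]$,

$$|y_i(s)-y_i(t)|\le h|p_i(t)|+Ch^2.$$

By (7), $v_i=\operatorname{sgn}y_i$ whenever $|y_i|>C(\delta+h^2)+h|p_i|$. Since $1\le1/a_n\le2$, both (9) and $\|r\|_\infty\le\varepsilon$ hold for $\varepsilon=C_1(\delta^{a_n}+h)$, with $C_1$ a large constant. If $\varepsilon>1$, Lemma 2 already gives (15), so assume $\varepsilon\le1$.

Apply Lemma 3 to each diagonal block of $M$, with $f$ the corresponding part of $-\Gamma(p+r)$. A block of size $m\le n$ satisfies the hypothesis because $\varepsilon^{1/a_n}\le\varepsilon^{1/a_m}$. Summing over the blocks gives

$$\int_s^tw\le C\varepsilon(1+t-s)+C\sqrt\varepsilon\int_s^t\|p\|. \tag{16}$$

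By (6), there is a constant $c_0>0$ such that

$$\dot E=w-p^\top M^{-1}\Gamma(p+r)+(\operatorname{sgn}y)^\top r\le w-3c_0\|p\|^2+C\varepsilon.$$

Condition (9) gives $y^\top v\ge\|y\|_1-C\varepsilon$. Using Young's inequality and $\|y\|^2\le R\|y\|_1$, we obtain

$$\frac d{dt}\,y^\top M^{-1}p=(p+r)^\top M^{-1}p-y^\top M^{-1}\Gamma(p+r)-y^\top v\le C\|p\|^2-\tfrac12\|y\|_1+C\varepsilon.$$

Let $V=E+\lambda y^\top M^{-1}p$. Since $\|p\|\le R$, a small constant $\lambda>0$ ensures that $E/2\le V\le2E$ and

$$\dot V\le-cV+w_0+C\varepsilon,\qquad w_0=w-c_0\|p\|^2.$$

By (16) and Young's inequality, $W(s):=\int_s^tw_0\le C\varepsilon(1+t-s)$. Integration by parts gives

$$\int_{t_0}^te^{-c(t-s)}w_0(s)\,ds=e^{-c(t-t_0)}W(t_0)+c\int_{t_0}^te^{-c(t-s)}W(s)\,ds\le C\varepsilon.$$

Hence $V(t)\le e^{-c(t-t_0)}V(t_0)+C\varepsilon$. So $\limsup\|p\|\le C\sqrt\varepsilon$ and $\limsup\|y\|\le C\varepsilon$, and (5) gives (15). ∎

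**Corollary 1.** *Fix a design, $U$ and $\bar D$. For all sufficiently large $\beta$, the following bounds hold for every initial state and every attack satisfying Assumption 1.*

*(a) Rule (4) with $h=\beta^{-2a_n}$ gives*

$$\limsup\|x\|\le C\bar D^{a_n/2}\beta^{-a_n},\qquad \limsup\|z\|\le C\bar D^{a_n}\beta^{-1/(2^{n+1}-1)}.$$

*In particular, it solves the Problem of Section II-C for any tolerances.*

*(b) Rule (4) with a fixed $h\in(0,1]$ gives $\limsup\|x\|\le C\sqrt h$.*

*(c) The dynamic rule of [1], with fixed $\Omega,\mu>0$, gives $\limsup\|x\|\le C\beta^{-1/2}$.*

*Proof.* Substitute the respective values of $h$ into (15) and use $2a_n-1=1/(2^{n+1}-1)>0$. ∎

**Remark 1.** The strict inequality $a_n>1/2$ is what makes the virtual states small in (a). Part (b) addresses the practical Zeno behavior discussed in [1]. The MIET can be fixed by the hardware, and a larger gain does not worsen the bound on the physical error.

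**Remark 2.** The auxiliary layer may be attacked too. An injection $d_z$ into $\dot z$ with $\|d_z\|\le\kappa\beta h$ only adds $Td_z/\beta$ to $r$, so the proof is unchanged. Rule (4) with $h=1/\beta$ therefore gives a consensus error $O(\beta^{-1/2})$ under bounded attacks on both layers.

## IV. Worst-Case Attacks and an Example

### A. Attacks on an Arbitrary Design

Let $D_0=\max\{1,2(\|A\|+U\sqrt N)\}$ and assume $\bar D\ge D_0$. Put

$$\varrho=\frac{U\min_i(P_x)_{ii}}{2\sqrt N}\,\delta.$$

Call a solution of

$$\ddot y=-\Gamma\dot y-Mv \tag{17}$$

*admissible* if $v$ is measurable, $\|v\|_\infty\le1$, and $v_i=\operatorname{sgn}y_i$ whenever $|y_i|>\varrho$.

Under continuous communication, the attacker can realize every admissible solution. Define $x,z$ by (5) with $p=\dot y$, and take

$$d_i=-(Ax)_i+Uv_i-(\beta Kz)_i\,\mathbf 1\{|y_i|\le\varrho\}. \tag{18}$$

Inside the band, the velocity command equals $Uv_i$. Outside it, the command saturates at $U\operatorname{sgn}y_i$. Hence (2) holds, and $\|d\|\le\bar D\max\{1,\|x\|\}$.

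We also note that $\dot y=-\Gamma y-TG\bar x$ is a stable filter. For continuous or periodic communication, this gives

$$\limsup\|\dot y\|\le C\limsup\|x\|. \tag{19}$$

**Theorem 2.** *Fix any design. Let $\bar D\ge D_0$ and let $\delta$ be sufficiently small. In each case below, there are an attack with $\|d(t)\|\le\bar D$ for all $t$ and a solution of (2) with the stated property.*

*(a) Under continuous communication, $\limsup\|x\|\ge c\,\delta^{1/3}$.*

*(b) If both layers transmit at the times $kh$, with $h>0$ sufficiently small, then $\limsup\|x\|\ge c\sqrt h$.*

*Proof.* Both attacks below satisfy $\|d\|\le\bar D\max\{1,\|x\|\}$. By Theorem 1, the solutions are bounded and eventually satisfy $\|x\|\le1$. Shifting the time origin, by a multiple of $h$ in (b), then gives $\|d\|\le\bar D$ for all $t$.

(a) Start from $y=\dot y=0$ and $v=\mathbf 1_N$. Switch $v_i$ to $+1$ when $y_i$ reaches $\varrho$, and to $-1$ when it reaches $-\varrho$. Since $\dot y$ is bounded, switches do not accumulate, and the solution is admissible.

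The bounded quantity $\frac12\dot y^\top M^{-1}\dot y+v^\top y$ increases by $2\varrho$ at each switch. Between switches, its derivative is at least $-C\|\dot y\|^2$.

Let $X>\limsup\|\dot y\|$. We may assume that $X$ is below a small constant. Eventually $\|\Gamma\dot y\|\le\|Mv\|/2$, while $\|Mv\|\ge c$. So between switches $\dot y$ moves in a fixed direction at a rate of at least $c/2$, and successive switches are at most $CX$ apart. Boundedness forces $2\varrho/(CX)\le CX^2$. Thus $X\ge c\varrho^{1/3}$, and (19) applies.

(b) Write $y^k=y(kh)$ and $p^k=p(kh)=\dot y(kh^+)$. Let $v_i^k=1$ if $y_i^k\ge0$, and $v_i^k=-1$ otherwise. On $[kh,(k+1)h)$, the attack $d=-Ax+Uv^k$ produces $v=v^k$. Therefore

$$p^{k+1}=e^{-\Gamma h}p^k-hMv^k,\qquad y^{k+1}=y^k+hp^k+O(h^2\|p^k\|).$$

We have $\|y^{k+1}\|_1-\|y^k\|_1\ge(v^k)^\top(y^{k+1}-y^k)$. In the increment of $E$, the terms $\pm h(v^k)^\top p^k$ cancel, leaving

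$$E^{k+1}-E^k\ge\tfrac12h^2(v^k)^\top Mv^k-Ch\|p^k\|^2-Ch^2\|p^k\|\ge ch^2-Ch\|p^k\|^2.$$

Since $E$ is bounded, $\limsup\|p^k\|^2\ge ch$. Apply (19). ∎

Part (a) matches Theorem 1 whenever $KG$ is diagonal.

### B. The Cascade Attack

Let $\gamma>0$, let $K$ be invertible, and choose

$$H=-\gamma I_N,\qquad KG=-A. \tag{20}$$

This is a design with $P_x=I_N$, $P_z=-K^\top A^{-1}K$ and $n=N$. It includes $K=H=-I_N$, $G=A$, which has the form $K=H$, $G=A$ recommended in [1, Remark 2].

**Theorem 3.** *Consider (20) on any connected graph with $N$ followers, under continuous communication. Let $\bar D\ge D_0$ and let $\delta$ be sufficiently small. There is a periodic attack with $\|d\|\le\bar D$ for which the solution starting at $x=z=0$ satisfies*

$$\limsup\|x\|\ge c\,\delta^{a_N/2},\qquad \limsup\|z\|\ge c\beta\,\delta^{a_N}.$$

*Thus both bounds in (15) have the exact order for these designs when $h=0$.*

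Here $\Gamma=\gamma I_N$ and $M=-U^2A$. Number the followers so that $b_1=1$ and every $S_k=\{1,\dots,k\}$ induces a connected subgraph. The matrix $M_k=M_{S_kS_k}$ is positive definite and irreducible, with nonpositive off-diagonal entries. Such a matrix has an entrywise positive inverse [16, Ch. 6].

If $v_{k+1},\dots,v_N$ are frozen at $\sigma\in\{\pm1\}^{N-k}$, the first $k$ coordinates obey

$$\Sigma_k(\sigma,g):\qquad\ddot y=-g\dot y-M_k(v+u),\qquad u=M_k^{-1}M_{S_kS_k^c}\sigma,$$

with $g=\gamma$. We also allow $g=-\gamma$, which corresponds to reversing time. Since $M\mathbf 1_N=U^2B$, we have, entrywise,

$$|u|\le-M_k^{-1}M_{S_kS_k^c}\mathbf 1_{N-k}=\mathbf 1_k-U^2M_k^{-1}B_{S_k}<\mathbf 1_k. \tag{21}$$

In particular, resting at the origin with $v=-u$ is admissible. Define

$$\tau_k(e)=\sqrt e\,(1+e/\varrho)^{a_{k-1}}.$$

**Lemma 4.** *For each $k\le N$ there is $C_k$, independent of $\varrho$, with the following property. If $\xi\ne0$ and $\tau_k(|\xi|)\le1/C_k$, then each $\Sigma_k(\sigma,\pm\gamma)$ has an admissible solution with $y(0)=(0,\dots,0,\xi)$ and $\dot y(0)=0$ that vanishes for $t\ge C_k\tau_k(|\xi|)$. Moreover,*

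$$\sup\|y\|\le C_k|\xi|,\qquad \sqrt{|\xi|}/C_k\le\sup\|\dot y\|\le C_k\sqrt{|\xi|}.$$

*Proof.* We use induction on $k$. Write $y=(y',y_k)$ and put

$$\alpha=-M_{k-1}^{-1}M_{S_{k-1},k},\qquad q=y_k+\alpha^\top y'.$$

All entries of $\alpha$ are positive, because $k$ has a neighbor in $S_{k-1}$. For $k=1$, take $q=y_1$. We have $(\alpha^\top,1)M_k=(0,\dots,0,m)$, where $m>0$ is a Schur complement. Hence

$$\ddot q=-g\dot q-m(v_k+u_k).$$

By (21), the energy $\mathcal E=\frac12\dot q^2+m(|q|+u_kq)$ is comparable to $\dot q^2+|q|$. It satisfies

$$\dot{\mathcal E}=-g\dot q^2+m\dot q(\operatorname{sgn}q-v_k). \tag{22}$$

We first fix a small constant $\theta\in(0,1]$, and then take $\tau_k(|\xi|)$ small in terms of $\theta$. The constants in Steps 1 and 2 do not depend on $\theta$.

*Step 1: One swing of $q$.* Start with $\dot q=0$, $\mathcal E=e$ and $\operatorname{sgn}q=s$. Set

$$\zeta=\theta e(1+e/\varrho)^{-a_{k-1}}.$$

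Use $v_k=s$ until the time $t_*$ at which $q=s\zeta$. Then use $v_k=-s$ until $\dot q=0$.

For small $e$, and as long as $\mathcal E\le2e$, the acceleration has the sign of $-v_k$ and satisfies $c\le|\ddot q|\le C$. So $q$ is monotone, and each phase lasts at most $C\sqrt e$. The first term of (22) contributes at most $Ce^{3/2}$ in magnitude, and the second removes at most $2m\zeta$. Thus $\mathcal E$ stays in $[e/2,2e]$ for small $\theta$ and $e$. Consequently,

$$|q|\le e/(8m)\quad\Longrightarrow\quad\dot q^2\ge e/2. \tag{23}$$

For $\theta\le1/(8m)$, this applies at $t_*$. Both phases therefore last at least $c\sqrt e$, and $q$ crosses zero before stopping. The second term of (22) then integrates to exactly $-2m\zeta$. Since $e^{3/2}=\zeta\tau_k(e)/\theta$, the final energy satisfies

$$e/2\le e^+\le e-m\zeta \tag{24}$$

when $\tau_k(e)$ is sufficiently small.

*Step 2: Making the early switch admissible.* If $k=1$, then $v_1\ne\operatorname{sgn}y_1$ only where $|y_1|\le\zeta\le\varrho$, so the swing is admissible.

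For $k\ge2$, we use a pulse in $y'$ to move the zero of $y_k$ to $t_*$. With $\Lambda=1+e/\varrho$, we have $1+\zeta/\varrho\le2\Lambda^{1-a_{k-1}}$. By (1),

$$\tau_{k-1}(\zeta/\alpha_{k-1})\le C\sqrt{\theta e}\,\Lambda^{-a_{k-1}/2+(1-a_{k-1})a_{k-2}}=C\sqrt{\theta e}. \tag{25}$$

Apply the induction hypothesis twice, with initial position $(0,\dots,0,s\zeta/\alpha_{k-1})$. After $t_*$, let $y'$ be the solution for $\Sigma_{k-1}((-s,\sigma),g)$. Before $t_*$, let it be the time reversal of the solution for $\Sigma_{k-1}((s,\sigma),-g)$.

The two pieces meet with zero velocity. By (25), they vanish outside $|t-t_*|\le C\sqrt{\theta e}$, which lies inside the swing for small $\theta$. Together with $y_k=q-\alpha^\top y'$, they solve $\Sigma_k(\sigma,g)$. The first $k-1$ coordinates are admissible by induction.

For the last coordinate, we have $y_k(t_*)=0$, $|\alpha^\top y'|\le C\theta e$ and $|\alpha^\top\dot y'|\le C\sqrt{\theta e}$. For small $\theta$, (23) shows that $y_k$ is strictly monotone, in the same direction as $q$, on the interval $\{|q|\le e/(8m)\}$. Outside that interval, $y_k$ has the sign of $q$. Hence $v_k=\operatorname{sgn}y_k$ throughout the swing, except at $t_*$.

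*Step 3: Repeating the swing.* Each swing ends with $\dot q=0$ and $y'=\dot y'=0$, so the construction can be repeated. The energies $e_0>e_1>\cdots$ start from $e_0$ comparable to $|\xi|$, and the smallness conditions persist. The ratio $\tau_k(e)/\sqrt e$ is increasing, so (24) gives

$$\sqrt{e_j}=\frac{\tau_k(e_j)\zeta_j}{\theta e_j}\le\frac{\tau_k(e_0)}{m\theta\sqrt{e_0}}\cdot\frac{e_j-e_{j+1}}{\sqrt{e_j}}\le\frac{2\tau_k(e_0)}{m\theta\sqrt{e_0}}\big(\sqrt{e_j}-\sqrt{e_{j+1}}\big).$$

The sum telescopes. The total duration is therefore at most $C\tau_k(|\xi|)$, and $e_j\to0$. Position and velocity tend to zero, and we continue with the solution at rest.

The upper bounds on $y$ and $\dot y$ follow from Steps 1 and 2. The lower bound on $\sup\|\dot y\|$ follows from (23) in the first swing. There are finitely many pairs $(\sigma,g)$, so one constant $C_k$ serves for all. ∎

*Proof of Theorem 3.* Take $\xi=c'\varrho^{a_N}$ with $c'\le1$ and $\varrho\le1$. By (1),

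$$\tau_N(\xi)\le\sqrt\xi+\xi^{1/2+a_{N-1}}\varrho^{-a_{N-1}}\le2\sqrt{c'}.$$

Lemma 4 therefore applies for a small constant $c'$. Follow the time reversal of its solution for $g=-\gamma$, and then its solution for $g=\gamma$. This is an admissible solution of (17) that leaves the origin, reaches $\|y\|\ge\xi$ and $\|\dot y\|\ge c\sqrt\xi$, and returns to rest at the origin.

Repeat it periodically and realize it by (18). For small $\delta$ we have $\|x\|\le C\sqrt\xi\le1$, so $\|d\|\le\bar D$. The claims follow from (19) and $z=\beta T^{-1}y$. ∎

### C. Example

Consider the five-agent network of [1, Section IV-A], with continuous communication and fixed $\bar D\ge D_0$. The results above give the following worst-case ultimate errors as $\beta\to\infty$.

| Design | No speed limit | Any fixed speed limit |
|---|---|---|
| $K=G=-I_5,\ H=A$ | at least $c\bar D$ | $\Theta(\beta^{-2/3})$ |
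| $K=H=-I_5,\ G=A$ | at least $c\bar D$ | $\Theta(\beta^{-32/63})$ |
| $H=K=G=A$ | at least $c\bar D$ | between orders $\beta^{-2/3}$ and $\beta^{-32/63}$ |

The upper bounds persist under rule (4) with the MIET of Corollary 1(a). The first design has the best possible exponent, but it requires every virtual agent to know $x_0$.

## V. Conclusions and Future Remarks

A speed limit turns the auxiliary layer into a defense whose error tends to zero uniformly over bounded injections in the velocity command. The guarantee is global, holds under event-triggered communication, and requires no change to the control law. Its exponent is set by how much energy the attacker can pass from fast agents to slow ones, and it is attained on every connected graph by the designs (20).

Several questions remain. Our constants depend on the network and have not been optimized. We have not determined the exact exponent for every design, in particular for $H=K=G=A$. The term $\sqrt h$ is sharp for periodic sampling, but other rules with the same MIET may do better. Finally, the agents may keep reversing at full speed within the small residual set, so actuator wear deserves a separate study.

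## Appendix: Proof of Lemma 2

Take $\delta\le1$. In (6), $v$ is bounded, $r$ is eventually bounded, and $-\Gamma$ is Hurwitz. After a transient, therefore, $\|p\|+\|\dot y\|\le C$ and $\|x\|\le C(1+\|y\|)$. By (7),

$$v_i=\operatorname{sgn}y_i\quad\text{whenever}\quad|y_i|>C(1+\delta\|y\|). \tag{26}$$

The inverse of $M^{-1}\Gamma$ also has a positive definite symmetric part. Choose $c_*>0$ with $v^\top\Gamma^{-1}Mv\ge c_*\|v\|^2$ for all $v$. We claim that there are $R_0$ and $\delta_0$ such that, for $\delta\le\delta_0$ and after the transient,

$$\rho:=\|y(t)\|_1\ge R_0\quad\Longrightarrow\quad\|y(t+\rho/c_*)\|_1\le\rho/2. \tag{27}$$

Otherwise there are solutions $y^j$, with $\delta_j\to0$, that violate (27) at times $t_j$ with $\rho_j\to\infty$. On $[0,1/c_*]$, define

$$Y^j(s)=y^j(t_j+\rho_js)/\rho_j,\qquad \nu^j(s)=v^j(t_j+\rho_js).$$

The functions $Y^j$ are uniformly Lipschitz. Along a subsequence, $Y^j\to Y$ uniformly and $\nu^j\to\nu$ weakly-$*$ in $L^\infty$. The limit satisfies $\|Y(0)\|_1=1$ and $\|Y(1/c_*)\|_1\ge1/2$.

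Integrate $\dot p=-\Gamma\dot y-Mv$ and divide by $\rho_j$. Since $p$ is bounded, the limit obeys $\Gamma\dot Y=-M\nu$. By (26), $\nu_i=\operatorname{sgn}Y_i$ a.e. on $\{Y_i\ne0\}$. Also, $\dot Y_i=0$ a.e. on $\{Y_i=0\}$. Hence, a.e. where $Y\ne0$,

$$\frac d{ds}\|Y\|_1=\nu^\top\dot Y=-\nu^\top\Gamma^{-1}M\nu\le-c_*.$$

This forces $Y(1/c_*)=0$, a contradiction. So (27) holds.

Iterating (27) brings $\|y\|_1$ below $R_0$. By (27) again, each later excursion above $R_0$ lasts less than $R_0/c_*$. Since $\|\dot y\|\le C$, we have $\|y\|_1\le CR_0$ from then on. ∎
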